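# A note on the blind deconvolution of two sparse signals by ℓ₁ minimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the ℓ₁ program that recovers $N$ inputs of length $L$, each with about $T$ random spikes, from their convolutions with an unknown filter. Cosse 2017 stated a guarantee for $L\gtrsim N\gtrsim T^2$ and suggested, from experiments, that $N\gtrsim1$ and $L\gtrsim T$ might suffice. We prove these scalings, with $N=2$ and no logarithmic factor, whenever the all-pass part of the filter has a dominant tap. The modulus of the spectrum plays no role, and the trade-off between that tap and the density is tight up to a power of $\log(L/T)$. For an arbitrary invertible filter, we show that two inputs suffice up to $T=\sqrt L/\mathrm{polylog}\,L$. This takes one linear program for Gaussian amplitudes and $2L$ programs for $\pm1$ amplitudes.

**Keywords:** Blind deconvolution, ℓ₁-minimization, Dual certificate, Cross relation.

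## 1. INTRODUCTION

We want to recover a filter $h\in\mathbb R^L$ and sparse inputs $x=(x_1,\dots,x_N)$ from the circular convolutions
$$y_n=h*x_n,\qquad n=1,\dots,N.\tag{1}$$
The filter is invertible: $\hat h[k]=\sum_th[t]e^{-2\pi ikt/L}$ never vanishes. Optimizing over the inverse filter $d$, as in Gribonval et al. 2012 [2] and Bilen et al. 2014 [3], gives the linear program
$$\text{minimize}\ \sum_n\|u_n\|_1\quad\text{subject to}\quad u_n=d*y_n,\qquad\sum_n\langle w_n,u_n\rangle=1.\tag{2}$$
We say that (2) *succeeds* if its minimizer $u$ is unique and is a scaled cyclic shift of $x$. Division then gives $\hat h$, up to the same ambiguity, at every frequency that the inputs excite.

Wang and Chi 2016 [4] certify such a program for $N\gtrsim L\log^4L$, $T\lesssim\sqrt L$ and filters close to a spike. Cosse 2017 [1] states a guarantee for $L\gtrsim N\gtrsim T^2$ and any weight $w$ not orthogonal to the solution. Section 4 shows that a further condition on $w$ is necessary. Nonconvex methods reach $T\asymp L$ for general filters, with $N$ of order $L^9$ (Li and Bresler 2018 [5]), $L^5$ (Qu et al. 2019 [6]) or $L^{4.5}$ (Shi and Chi 2019 [7]), up to logarithms and powers of the condition number. Wang et al. 2026 [8] treat inputs with a common support. Sun and Donoho 2021 [9] analyze the convex approach for one input and a short inverse filter.

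For two inputs, Mulleti et al. 2020 [10] prove identifiability, and Lin et al. 2007 [11] use an ℓ₁ penalty with one tap fixed. We know of no published polynomial-time guarantee for (1) with a bounded number of sparse inputs and a filter of full length.

Our first result depends on $h$ only through its *all-pass part* $p$, the unit vector defined by $\hat p=\hat h/|\hat h|$. Two examples illustrate this quantity.

### 1.1 Zero-phase seismic sources

A pulse with a positive spectrum, such as a Gaussian, can have an enormous condition number. Its all-pass part is nevertheless a single spike.

### 1.2 Gain and phase calibration

Suppose that the gains $|\hat h[k]|$ are arbitrary. Suppose also that the phases, subject to conjugate symmetry, are independent and uniform in $[-\phi,\phi]$ for a fixed $\phi<\pi$. By Hoeffding's inequality, $p[0]\approx\sin\phi/\phi$ and all other taps are $O(\sqrt{\log L/L})$.

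### 1.3 Main Result

We take
$$x_n[t]=T^{-1/2}\delta_n[t]\,\xi_n[t],\tag{3}$$
with all variables independent. The $\delta_n[t]$ are Bernoulli with mean $\theta=T/L$. The $\xi_n[t]$ are copies of a nonzero, symmetric, subgaussian variable $\xi$ of variance one. The *gap* of a vector is one minus the ratio of its second largest to its largest modulus. We write $S^\ell u[t]=u[t-\ell]$. Throughout, $L\ge3$ and $\beta\ge1$, and the constants $c,C$ depend only on $\beta$ and the law of $\xi$.

**Theorem 1.1.** *Let $N\ge2$, let $h$ be invertible, and put $\nu=\|p\|_\infty$ and $\gamma=\mathrm{gap}(p)$. Take $\hat w_n=\hat y_n/|\hat y_n|$, with $0/0=0$. If*
$$\Big(\frac TL+\frac{\log^4L}{T}\Big)\log^3\frac{eL}T\le c\,\gamma^3\nu^2,\tag{4}$$
*then (2) succeeds with probability at least $1-N^2L^{-\beta}$.*

When $\gamma$ and $\nu$ are bounded below, as in both examples, two inputs suffice for all $\log^7L\lesssim T\lesssim L$. This gives the scalings suggested in [1], and also the independence from the range of $h$ observed there.

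The second result makes no assumption on $p$. Put
$$\varepsilon=\Big(\frac T{\sqrt L}+\frac1{\sqrt T}\Big)\log^4L,\qquad\rho=\max\Big\{1,\frac{T\|x\|_\infty}{\min_n\|x_n\|_1}\Big\}.$$

**Theorem 1.2.** *Let $N=2$, with supports as in (3) and arbitrary nonzero magnitudes. Given these, let the signs be independent and uniform. With probability at least $1-L^{-\beta}$, the following holds for every invertible $h$, every $t$ and every $\lambda\in\{0,\pm1\}$. Program (2) with the constraint $u_1[0]+\lambda u_2[t]=1$ succeeds if*
$$\mathrm{gap}(x_1+\lambda S^{-t}x_2)\ge C\rho^3\varepsilon.\tag{5}$$

**Corollary 1.3.** *Let $N=2$ and let $h$ be any invertible filter.*

*(a) For Gaussian $\xi$, the single program with $u_1[0]=1$ succeeds with probability at least $1-C\varepsilon\log^3L$.*

*(b) Let $\xi=\pm1$ and $\varepsilon\le c$. Compute one minimizer of each of the $2L$ programs with $\lambda=\pm1$. Among those with entries in $\{0,\pm\frac12\}$, return a sparsest one. It is a scaled shift of $x$ with probability at least $1-L^{-\beta}$.*

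Thus the sparsity range of [1] and [4] is reached, up to logarithms, with two inputs. Both theorems also hold for uniformly random supports of size exactly $T$. Indeed, each event in the proofs involves at most two channels, and conditioning on their support sizes multiplies its failure probability by $O(T)$.

### 1.4 Why it works

Every feasible point lies in $V=\{(g*x_n)_n:g\in\mathbb R^L\}$. It therefore satisfies the cross relation of Xu et al. 1995 [12],
$$x_m*u_n=x_n*u_m.\tag{6}$$
We use only (6) and never divide by $\sum_n|\hat x_n|^2$, which can be very small when $N=2$. At constant density, the key fact is that a vector of $V$ with small ℓ₁ norm has few large Fourier coefficients. This replaces a restricted isometry property and avoids its factors of $\log L$.

Several ingredients come from earlier work. Whitening is used in [5–7], and [6] suggests it for the convex program. Our weight is the phase transform of Knapp and Carter [13]. Gap conditions appear in Spielman et al. [14] and in [9], and constraints on one or two coordinates appear in [14]. Lemma 2.2 uses Maurey's empirical method one scale at a time, in the spirit of [15, 16]. Inexact certificates are standard [17], and the counting in Section 3 follows Erdős and Tetali [18].

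## 2. PROOF OF THEOREM 1.1

Let $\Omega=(\Omega_n)$ and $s=(s_n)$ be the support and the sign vector of $x$.

**Proposition 1 (Dual certificate).** *Let $x\neq0$ and $0<\gamma\le1$. Assume that*

*(i) every $v\in V$ satisfies $\min_\kappa\|(v-\kappa x)_\Omega\|_1\le\|v\|_1/8$;*

*(ii) some $Y$ satisfies $Y=s$ on $\Omega$, $|Y|\le1-\gamma$ off $\Omega$, and $|\langle Y,v\rangle|\le\gamma\|v\|_1/8$ for all $v\in V\cap w^\perp$.*

*Then $x/\langle w,x\rangle$ is the unique minimizer of (2).*

*Proof.* Since $\langle Y,x\rangle=\|x\|_1$, (ii) forces $\langle w,x\rangle\ne0$. For $v\in V\cap w^\perp$, (ii) gives
$$|\langle s,v\rangle|\le(1-\gamma)\|v_{\Omega^c}\|_1+\gamma\|v\|_1/8.$$
The $\kappa$ in (i) satisfies $|\kappa|\|x\|_1\le|\langle s,v\rangle|+\|v\|_1/8$. Hence $\|v_\Omega\|_1\le\|v_{\Omega^c}\|_1+\frac38\|v\|_1$, that is, $\|v_{\Omega^c}\|_1\ge\frac5{16}\|v\|_1$. Adding $v$ to $x/\langle w,x\rangle$ therefore raises the objective by at least $\|v_{\Omega^c}\|_1-|\langle s,v\rangle|\ge\frac3{16}\gamma\|v\|_1$. □

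Theorem 1.1 follows from the next two statements, since (4) forces $L$ to be large. Replacing $(h,x)$ by $(\pm S^{-\ell}h,\pm S^\ell x)$, we may assume $p[0]=\nu$.

**Lemma 2.1 (Control on the support).** *Under (4), condition (i) holds with probability $1-O(N^2L^{-\beta-1})$.*

**Proposition 2 (Existence of the certificate).** *Under (4), condition (ii) holds with probability $1-O(NL^{-\beta-1})$.*

### 2.1 Preliminary estimates

Put $\Lambda=\log(e/\theta)$ and $\eta=\sqrt\theta+\log^2L/\sqrt T$. Then (4) gives $\Lambda^3\eta^2\le2c\gamma^3\nu^2$. We choose $c$ last, so we may assume $\Lambda\ge16$, $\eta\le\nu$ and $T\ge\log^4L$.

Let $\tilde u[t]=u[-t]$, and let $u^\circ$ be $u$ with its entry at $0$ set to zero. Let $\mu$ be the uniform probability on frequencies and $\|u\|_{(q)}=\|\hat u\|_{L^q(\mu)}$, so that $\|u\|_{(2)}=\|u\|_2$. A dot denotes the entrywise product, and $e_t$ is a basis vector. Set
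$$\sigma_n=s_n/\sqrt T,\qquad b_n=\langle\sigma_n,x_n\rangle,\qquad b=\mathbb E|\xi|.$$

We write $X\preceq M$ if $\|X\|_{L^r}\le C_AM$ at $r=A\log L$, for every fixed $A\ge2$. This relation is preserved by products and by maxima over $L^{O(1)}$ variables. It implies $X\le CM$ with probability $1-O(L^{-\beta-1})$, which we abbreviate as w.h.p.

In the following list, $x$ is a single input and $\zeta$ is (3) with Gaussian amplitudes. Both $\sigma$ and $\zeta$ are instances of (3).

* **Comparison** [19, Lemma 4.6]. For every seminorm $F$, $\|F(x)\|_{L^r}\le C\|F(\zeta)\|_{L^r}$.
* **Concentration.** For a seminorm $F\le K\|\cdot\|_2$, we have $|F(x)-\mathbb EF(x)|\preceq K\log^2L/\sqrt T$. Indeed, truncating $\xi$ at $Cr$ moves $x$ by at most $T^{-1/2}$ in $L^r(\ell_2)$. By Talagrand's inequality [20], a convex $K$-Lipschitz function of independent variables bounded by $M$ deviates from its mean by $O(KM\sqrt r)$ in $L^r$.
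* **Bernstein.** For fixed $\varphi$, $\mathbb P\big(\sqrt T|\langle\varphi,x\rangle|>y(\|\varphi\|_\infty+\sqrt\theta\|\varphi\|_2)\big)\le Ce^{-y}$. This follows from $\mathbb Ee^{a\delta\xi}\le e^{C\theta a^2}$ for $|a|\le1$.
* **Contraction** [19, Lemma 6.3 and Theorem 4.12]. For a fixed bounded set $\mathcal F$,
$$\Big\|\sup_{f\in\mathcal F}\Big|\|\sigma\cdot f\|_1-\tfrac\theta{\sqrt T}\|f\|_1\Big|\Big\|_{L^r}\le4\Big\|\sup_{f\in\mathcal F}|\langle\sigma,f\rangle|\Big\|_{L^r}.$$
Note that $\theta\|f\|_1/\sqrt T\le\sqrt\theta\|f\|_2$.
* **Decoupling** (as in [20, Theorem 6.1.1]). For a seminorm $F$, fixed vectors $v_{tj}$ and an independent copy $\sigma'$ of $\sigma$,
$$\Big\|F\Big(\sum_{t\ne j}\sigma[t]x[j]v_{tj}\Big)\Big\|_{L^r}\le4\Big\|F\Big(\sum_{t,j}\sigma'[t]x[j]v_{tj}\Big)\Big\|_{L^r}.$$
To see this, write the left sum as four times the average, over all sets $I$, of the sum over $t\in I$ and $j\notin I$. For fixed $I$, replace $\sigma$ by $\sigma'$ and restore the missing terms by Jensen's inequality.

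We also need
$$\|x_n\|_2\preceq1,\qquad|b_n-b|\preceq\eta,\qquad\|x_n\|_{(\Lambda)}\preceq\sqrt\Lambda,\tag{7}$$
$$\langle|x_n|,S^\ell|\sigma_m|\rangle\preceq\eta^2\qquad\text{unless }(m,\ell)=(n,0).\tag{8}$$
The first two bounds in (7) are Bernstein's inequality. For the third, pass to $\zeta$ and condition on its support, whose size is $j\preceq T$. The norm has mean $O(\sqrt{\Lambda j/T})$ and is $j^{1/2-1/\Lambda}T^{-1/2}$-Lipschitz in the amplitudes. Its $L^r$ norm is therefore $O(\sqrt\Lambda+\sqrt r\,T^{-1/\Lambda})$. If $T\le\sqrt L$, then $r\lesssim\Lambda$. Otherwise $T^{-2/\Lambda}\le\Lambda/\log L$.

For (8), $T$ times the left side splits into at most three sums of independent terms $\delta\delta'|\xi|$. Each term has exponential moment at most $1+C\theta^2$, so the left side is $\preceq\theta+\log L/T$.

**Lemma 2.2 (Few large frequencies).** *W.h.p., every pair $u=(u_1,u_2)$ satisfying (6) and $\|u\|_1\le\sqrt T$ obeys*
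$$\mu\{|\hat u|>\tau\}\le C_0(\Lambda+\log\tau)^2/\tau^2\qquad\text{for all }\tau\ge1,\tag{9}$$
*where $|\hat u|$ is the Euclidean norm of $(\hat u_1,\hat u_2)$.*

*Proof.* Since $|\hat u|\le\sqrt T$, it suffices to treat the powers of two $\tau\le\sqrt T$. Put $\Lambda_\tau=\Lambda+\log\tau$ and $J=\lceil C_2\Lambda_\tau T/\tau^2\rceil$. Let $\mathcal N$ be the set of averages of $J$ vectors from $\{0,\pm\sqrt Te_i\}\subset\mathbb R^{2L}$. As $L/J\le e^{2\Lambda_\tau}$,
$$|\mathcal N|\le\binom{4L+J}J\le e^{5J\Lambda_\tau}.$$

Given $u$, draw the $J$ vectors independently with mean $u$, and apply Hoeffding's inequality at each frequency. For large $C_2$, this yields $v\in\mathcal N$ such that $E'=\{|\hat v-\hat u|>\tau/20\}$ has measure at most $e^{-8\Lambda_\tau}$.

Suppose that $\mu\{|\hat u|>\tau\}>2C_1\Lambda_\tau^2/\tau^2$. Then $E=\{|\hat v|>\tau/2\}$ has measure at least $C_1\Lambda_\tau^2/\tau^2$. With $\hat x=(\hat x_1,\hat x_2)$, define
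$$Q=\int_E\frac{|\hat v_1\hat x_2-\hat v_2\hat x_1|^2}{|\hat v|^2}\,d\mu,\qquad R=\int_E|\hat x|^2d\mu.$$
The first integrand is at most $|\hat x|^2$ everywhere, and by (6) it is at most $|\hat x|^2/100$ off $E'$. On the event $\|x_1\|_{(4)}+\|x_2\|_{(4)}\le C\sqrt\Lambda$, Cauchy–Schwarz gives
$$Q\le R/100+C\Lambda\,\mu(E')^{1/2}\le R/100+C/\tau^2.\tag{10}$$

Now fix $v\in\mathcal N$ with $\mu(E)\ge C_1\Lambda_\tau^2/\tau^2$, and condition on supports with sizes in $[T/2,2T]$. Then $Q$ and $R$ are positive semidefinite forms in the amplitudes, of operator norm at most $1/T$ by Parseval. Their means satisfy $\mu(E)/2\le\mathbb EQ\le\mathbb ER\le4\mu(E)$.

By the Hanson–Wright inequality [20, Theorem 6.2.1], such a form with matrix $A$ differs from its mean by more than half of that mean with probability at most $2e^{-c'\operatorname{tr}A/\|A\|}$. Hence $Q\ge\mu(E)/4$ and $R\le8\mu(E)$, except with probability $4e^{-c'T\mu(E)/2}$. For large $C_1$, these two bounds contradict (10).

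The union bound over $\mathcal N$ leaves a failure probability $4\exp(-c''C_1\Lambda_\tau^2T/\tau^2)$. Either $T/\tau^2\ge\sqrt L$ or $\Lambda_\tau\ge\frac14\log L$, so this is $O(L^{-\beta-2})$. □

Let $\mathcal K$ be the deterministic set of $u\in\mathbb R^L$ that satisfy $\|u\|_1\le\sqrt T$ and (9). Put $\|f\|_*=\sup_{u\in\mathcal K}|\langle f,u\rangle|$. Integrating (9) gives $\|u\|_{(3/2)}\le C\Lambda$ and $\|u\|_2\le C\log^{3/2}L$ on $\mathcal K$. Therefore
$$\|f\|_*\le\min\big\{\sqrt T\|f\|_\infty,\ C\Lambda\|f\|_{(3)},\ C\log^{3/2}L\,\|f\|_2\big\}.\tag{11}$$

**Lemma 2.3 (Random convolutions).** *For fixed $\varphi$, we have $\|\varphi*\sigma\|_*\preceq\Lambda M(\varphi)$, where*
$$M(\varphi)=\|\varphi\|_\infty+\sqrt\theta\|\varphi\|_2+\theta^2\|\varphi\|_{(4)}.$$

*Proof.* Normalize $M(\varphi)=1$. If $\theta\le L^{-1/11}$, then $\log L\lesssim\Lambda$, and Bernstein's inequality with the first bound in (11) suffices.

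Otherwise, use $\|\hat\varphi\|_\infty\le L^{1/4}\theta^{-2}$ and the last bound in (11). By concentration, the deviation from the mean is $\preceq L^{-1/4}\theta^{-5/2}\log^{7/2}L\le C$. By comparison, it remains to show $\mathbb E\|\varphi*\zeta\|_*\le C\Lambda$.

Split $\varphi=\varphi'+\varphi''$, where $\varphi''$ carries the frequencies with $|\hat\varphi|>\theta^{-8}$. Then $\|\varphi''\|_{(3)}\le1$. Since $\mathbb E|\hat\zeta[k]|^3\le C$, the middle bound in (11) gives $\mathbb E\|\varphi''*\zeta\|_*\le C\Lambda$. We also have $\|\varphi'\|_\infty+\sqrt\theta\|\varphi'\|_2\le2$.

Let $z$ be the entrywise soft thresholding of $\varphi'*\zeta$ at level $70\Lambda/\sqrt T$. Then $\|\varphi'*\zeta-z\|_*\le70\Lambda$, and Bernstein's inequality gives $\mathbb E\|z\|_2^2\le C\theta^{34}$. Given the support, $\hat z[k]$ is an odd, $\theta^{-17/2}$-Lipschitz function of the Gaussian amplitudes. Hence $\mathbb E\|z\|_{(4)}^4\le C\theta^{-34}$. Cauchy–Schwarz now gives $\mathbb E\|z\|_{(3)}^3\le C$, so $\mathbb E\|z\|_*\le C\Lambda$. □

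### 2.2 Proof of Lemma 2.1

Put $\kappa_n(u)=\langle\sigma_n,u_n\rangle/b_n$ and $\epsilon_1=C(\Lambda\eta^2+\Lambda^{5/2}\sqrt\theta)$. We show that for each $m\ne n$, w.h.p.,
$$\|(u_n-\kappa_m(u)x_n)_{\Omega_n}\|_1\le\epsilon_1(\|u_n\|_1+\|u_m\|_1)\qquad\text{for all }u\in V.\tag{12}$$

This implies (i). Choose $m$ minimizing $\|u_m\|_1$, and take $\kappa=\kappa_m(u)$. The channels $n\neq m$ contribute at most $2\epsilon_1\|u\|_1$. For any $m'\ne m$, (12) gives
$$|\kappa_m-\kappa_{m'}|\,\|x_m\|_1=|\langle s_m,u_m-\kappa_{m'}x_m\rangle|\le\epsilon_1\|u\|_1.$$
So channel $m$ also contributes at most $2\epsilon_1\|u\|_1$. Finally, $4\epsilon_1\le1/8$ for small $c$.

To prove (12), take $(n,m)=(1,2)$ and $\|u_1\|_1+\|u_2\|_1=\sqrt T$. Split this pair as $u^\flat+u^\sharp$, where $u^\sharp$ carries the frequencies with $|\hat u|>\theta^{-2}$. Both parts satisfy (6). Integrating (9) gives, for $j=1,2$,
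$$u_j\in\mathcal K,\quad\|u_j^\sharp\|_{(3/2)}\le C\sqrt\theta,\quad\|u_j^\flat\|_2\le C\Lambda^{3/2},\quad\|\hat u_j^\flat\|_\infty\le\theta^{-2}.\tag{13}$$

*The part $u^\sharp$.* Apply contraction to the ball $\|f\|_{(3/2)}\le C\sqrt\theta$, and use (7). Since $\|u_1^\sharp\|_1\le\sqrt T+\sqrt L\|u_1^\flat\|_2$, we get w.h.p.
$$\|\sigma_1\cdot u_1^\sharp\|_1\le C\Lambda^{3/2}\sqrt\theta,\qquad|\kappa_2(u^\sharp)|\le C\sqrt{\Lambda\theta}.$$

*The part $u^\flat$.* Let $\mathcal K^\flat$ be the deterministic set of all differences $u_j-u_j^\sharp$ allowed by the four conditions (13). For $v\in\mathcal K^\flat$, Hölder's inequality gives
$$\|\varphi*v\|_2\le\|\varphi\|_{(\Lambda/2)}\|v\|_2^{1-4/\Lambda}\|\hat v\|_\infty^{4/\Lambda}\le C\Lambda^{3/2}\|\varphi\|_{(\Lambda/2)},$$
$$|\langle\sigma,\varphi*v\rangle|\le\|\tilde\varphi*\sigma\|_*+C\sqrt\theta\|\varphi\|_{(6)}\|\sigma\|_{(6)}.$$
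For fixed $\varphi$, contraction and Lemma 2.3 therefore yield
$$\sup_{v\in\mathcal K^\flat}\|\sigma\cdot(\varphi*v)\|_1\preceq\Lambda\|\varphi\|_\infty+\Lambda^{3/2}\sqrt\theta\,\|\varphi\|_{(\Lambda/2)}.\tag{14}$$

Convolving (6) with $\tilde\sigma_2$ gives
$$b_2\big(u_1^\flat-\kappa_2(u^\flat)x_1\big)=x_1*(\tilde\sigma_2*u_2^\flat)^\circ-(\tilde\sigma_2*x_2)^\circ*u_1^\flat.$$
Multiply entrywise by $\sigma_1$. The second term is covered by (14) with $\varphi=(\tilde\sigma_2*x_2)^\circ$, which is independent of $\sigma_1$. The first term has the form
$$\sum_{t\ne j}\sigma_1[t]\,x_1[j]\,(\tilde\sigma_2*v)[t-j]\,e_t,\qquad v\in\mathcal K^\flat.$$
Condition on $x_2$ and decouple, taking for $F$ the supremum over $v$ of the ℓ₁ norm. This reduces the first term to (14) with $\varphi=x_1*\tilde\sigma_2$ and an independent $\sigma$.

In both cases, (7) and (8) give $\|\varphi\|_\infty\preceq\eta^2$ and $\|\varphi\|_{(\Lambda/2)}\preceq\Lambda$. Adding the two parts and using $\|f_{\Omega_1}\|_1=\sqrt T\|\sigma_1\cdot f\|_1$ proves (12). □

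### 2.3 Proof of Proposition 2

*The weight.* With $\alpha=\sqrt\pi/2$, we first show that
$$\|w_n*\tilde x_n-\alpha p\|_\infty\preceq\log^2L/\sqrt T.\tag{15}$$
The transform of $w_n*\tilde x_n$ is $\hat p\,|\hat x_n|$. Each entry is thus a difference of two seminorms of $x_n$, both bounded by $\|x_n\|_2$, so concentration controls its fluctuation.

For the mean, use $|z|=\frac14\int_0^{2\pi}|\mathrm{Re}(e^{i\phi}z)|\,d\phi$. If $2k\not\equiv0$, then $\mathrm{Re}(e^{i\phi}\hat x_n[k])$ is a sum of independent centered terms, with total variance $1/2$ and total third absolute moment $O(T^{-1/2})$. By the Berry–Esseen theorem for Lipschitz test functions [21], its mean modulus is $\pi^{-1/2}+O(T^{-1/2})$. So $\mathbb E|\hat x_n[k]|=\alpha+O(T^{-1/2})$. The remaining frequencies contribute $O(1/L)$, and (15) follows.

*The certificate.* Put $\omega=(\nu\eta^2)^{1/3}\in[\eta,\nu]$ and $\mathcal L=\{\ell:|p[\ell]|\ge\omega\}$. Order $\mathcal L$ with $0$ first. Define
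$$Z_n[t]=p[\ell]\,\sigma_n[t-\ell],$$
where $\ell$ is the first element of $\mathcal L$ with $t-\ell\in\Omega_n$. Set $Z_n[t]=0$ if there is none. Then $Y=\sqrt TZ/\nu$ equals $s$ on $\Omega$ and has modulus at most $1-\gamma$ elsewhere.

The vector $Z_n$ is a sum of disjointly supported pieces $p[\ell]S^\ell(\sigma_n\cdot1_{A_\ell})$, where the sets $A_\ell$ depend only on $\Omega_n$. Hence $\|Z_n\|_2\le\|\sigma_n\|_2\preceq1$. Jensen's inequality in the signs gives $\|\sigma_n\cdot1_{A_\ell}\|_{(8)}\preceq\sqrt\Lambda$. Since $\sum_{\mathcal L}|p[\ell]|\le1/\omega$, we get $\|Z_n\|_{(8)}\preceq\sqrt\Lambda/\omega\le C/\theta$.

For $j\in\Omega_n$ and any $\ell$, we have $Z_n[j+\ell]=1_{\mathcal L}(\ell)p[\ell]\sigma_n[j]$, unless $j+\ell-\ell'\in\Omega_n$ for some $\ell'\in\mathcal L\setminus\{\ell\}$. By (8),
$$\big|\langle Z_n,S^\ell x_n\rangle-b_n1_{\mathcal L}(\ell)p[\ell]\big|\preceq\nu|\mathcal L|\eta^2\le\omega.$$
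Together with (7) and (15), this shows that the residual $f=w_1-(\alpha/b)Z_1$ satisfies
$$\|f*\tilde x_1\|_\infty\preceq\omega,\qquad\|f\|_2\preceq1,\qquad\|f\|_{(8)}\preceq1/\theta.$$

*The residual.* The vector $f$ depends only on $x_1$, so Bernstein's inequality also gives $\|f*\tilde x_2\|_\infty\preceq\log L/\sqrt T\le\omega$. For $j=1,2$, Hölder's inequality gives
$$\|f*\tilde x_j\|_2\le\|x_j\|_{(\Lambda)}\|f\|_2^{1-4/\Lambda}\|f\|_{(4)}^{4/\Lambda}\preceq\sqrt\Lambda,\qquad\|f*\tilde x_j\|_{(4)}\preceq\sqrt\Lambda/\theta.$$
Thus $M(f*\tilde x_j)\preceq\omega+\sqrt{\Lambda\theta}$.

Pairing (6) with $f*\sigma_2$ gives, for $v\in V$,
$$b_2\langle f,v_1\rangle=\langle f*\tilde x_1*\sigma_2,v_2\rangle-\langle f*(\sigma_2*\tilde x_2)^\circ,v_1\rangle.$$
Lemma 2.3 with $\varphi=f*\tilde x_1$ bounds the $*$-norm of the first vector on the right. The second vector is $\sum_{t\ne j}\sigma_2[t]x_2[j]S^{t-j}f$. After decoupling, Lemma 2.3 applies to it with $\varphi=f*\tilde x_2$. By Lemma 2.2, w.h.p. every $v\in V$ therefore satisfies
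$$\sqrt T\,|\langle f,v_1\rangle|\le C(\Lambda\omega+\Lambda^{3/2}\eta)(\|v_1\|_1+\|v_2\|_1).$$

Apply this to every channel $n$, with partner $n+1$ modulo $N$, and sum. For $v\in V\cap w^\perp$, (4) gives
$$|\langle Y,v\rangle|\le C\nu^{-1}(\Lambda\omega+\Lambda^{3/2}\eta)\|v\|_1\le Cc^{1/3}\gamma\|v\|_1.$$
Taking $c$ small proves Proposition 2 and Theorem 1.1. □

## 3. PROOF OF THEOREM 1.2

We may assume that $\rho^3\varepsilon$ is small, so that $\log^8L\le T\le\sqrt L$. Shifting the second channel and taking a union bound reduces the proof to $t=0$. Rescale so that $\|x\|_\infty=1$, and put
$$a=x_1+\lambda x_2,\qquad B_n=\|x_n\|_1\ge T/\rho,\qquad B=B_1+B_2.$$
Let $I_n$ be the set of spikes of channel $n$. Spike $i$ has position $t_i$, value $z_i$ and sign $\epsilon_i$. Spikes in different channels count as distinct. W.h.p., $T/2\le|I_n|\le2T$.

*Counting.* For $q\le3$, let $R_q$ be the largest number of $q$-tuples of distinct spikes solving one equation $\sum_lc_lt_{i_l}\equiv r$ with $c_l\in\{\pm1,\pm2\}$. Clearly $R_1\le4$. A given equation has $J$ pairwise disjoint solutions with probability at most $(16T^q/L)^J/J!$. Every solution meets a maximal disjoint family, so w.h.p. $R_q\le C(T^q/L+\log L)R_{q-1}$. Hence
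$$R_2=O(\log L),\qquad R_3=O(D),\qquad D=(T^3/L+\log L)\log L.$$
Note that $D\log L\le T\varepsilon$.

A *quartic sum* will mean a sum of $O(TD\log L)$ terms $\pm\epsilon_i\epsilon_{i'}z_jz_{j'}$ over quadruples of distinct spikes, where the index set and the prefixed signs depend only on the supports. Each monomial in the signs occurs at most 24 times. A polynomial $P$ of degree four in independent signs satisfies $\|P\|_{L^r}\le r^2\|P\|_{L^2}$ [22, Theorem 9.21]. So w.h.p. each of the polynomially many quartic sums below is
$$O\big(\log^2L\sqrt{TD\log L}\big)=O(T\varepsilon).$$

*Condition (i).* Define
$$K_{mn}=\sum_{i\in I_m,\ j\in I_n,\ i\ne j}\epsilon_iz_j\,e_{t_i-t_j}.$$
For $v\in V$ and $m\ne n$, convolving (6) with $\tilde s_m$ gives
$$B_mv_n=\tilde K_{mn}*v_m-\tilde K_{mm}*v_n.\tag{16}$$
The entries of these kernels are at most $R_2$ in modulus, so
$$\|v\|_\infty\le C\rho\log L\,\|v\|_1/T.\tag{17}$$

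Evaluate (16) at a spike $l\in I_n$. The terms with $j=l$ sum to $z_l\langle s_m,v_m\rangle$. Every other term involves three distinct spikes and an entry of $v$ at $t_l+t_i-t_j$. Summing over $l$ gives (12) with $\epsilon_1=O(\rho D/T)$. As in Section 2.2,
$$\min_\kappa\|(v-\kappa x)_\Omega\|_1\le C\rho D\|v\|_1/T.\tag{18}$$
Since $V$ is shift invariant, (18) and (i) hold for every shift of $x$.

**Lemma 3.1 (Expansion of the constraint).** *W.h.p., there is $Z\in\mathbb R^{2L}$ such that*

*(a) each entry $Z_n[r]$ is zero or equals $a[\ell]s_n[r+\ell]$ for some $\ell$;*

*(b) whenever $a[\ell]\ne0$, $Z=a[\ell]S^{-\ell}s$ at all but $O(D)$ points of the support of $S^{-\ell}x$;*

*(c) $|B(v_1[0]+\lambda v_2[0])-\langle Z,v\rangle|\le C\rho^2\varepsilon\|v\|_1$ for all $v\in V$.*

The theorem follows from this lemma. Let $\ell$ maximize $|a[\ell]|$. The two supports share at most $R_2$ positions, so $|a[\ell]|\ge(B_1-R_2)/(2T)\ge1/(4\rho)$. Let $Y$ be $Z/a[\ell]$, reset to $S^{-\ell}s$ at the $O(D)$ exceptional points in (b). By (a), $|Y|\le1-\mathrm{gap}(a)$ off the support of $S^{-\ell}x$. By (c) and (17), $|\langle Y,v\rangle|\le C'\rho^3\varepsilon\|v\|_1$ on $V\cap w^\perp$. Under (5), Proposition 1 applies to $S^{-\ell}x$. □

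### 3.1 Proof of Lemma 3.1

*An approximate identity.* Let
$$\psi_n=\sum\epsilon_i\epsilon_{i'}z_j\,e_{t_i+t_{i'}-t_j},$$
summed over distinct spikes $i\in I_2$ and $i',j\in I_n$. An entry of $\psi_n*\tilde x_m$ has a fourth index $j'\in I_m$, and there are four cases.

* The terms with four distinct spikes form a quartic sum.
* The terms with $j'=j$ number $O(D)$.
* The terms with $j'=i$ occur when $m=2$. They give $B_2K_{nn}$, up to $O(R_2)$.
* The terms with $j'=i'$ occur when $m=n$. They give $B_nK_{2n}$, up to $O(R_2)$.

Thus, up to $O(T\varepsilon)$ in each entry,
$$\psi_1*\tilde x_2\approx B_2K_{11},\quad\psi_2*\tilde x_2\approx2B_2K_{22},\quad\psi_1*\tilde x_1\approx B_1K_{21},\quad\psi_2*\tilde x_1\approx0.$$
We also have $s_2*\tilde x_2=B_2e_0+K_{22}$ and $s_2*\tilde x_1=K_{21}$. Set
$$\psi=-\frac B{B_2}s_2+\frac1{B_2}\psi_1+\frac B{2B_2^2}\psi_2.$$
Up to $O(\rho^2\varepsilon)$ in each entry, $\psi*\tilde x_2\approx-Be_0+K_{11}$ and $\psi*\tilde x_1\approx-K_{21}$. By (6), $\langle\psi*\tilde x_2,v_1\rangle=\langle\psi*\tilde x_1,v_2\rangle$. This expresses $Bv_1[0]$, and exchanging the channels expresses $Bv_2[0]$. Together they give
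$$B(v_1[0]+\lambda v_2[0])=\sum_n\langle K_{n1}+\lambda K_{n2},v_n\rangle+O(\rho^2\varepsilon)\|v\|_1.\tag{19}$$

*Removing collisions.* Call a pair $(i,j)$ of distinct spikes *crowded* if $t_i-t_j=t_{i'}-t_{j'}$ for distinct spikes $i',j'$, with $i'\ne i$ in the same channel as $i$. This forces $j'\ne j$. If we fix $i$ or $j$, the other three indices solve an equation counted by $R_3$ or $R_2$. So each spike lies in $O(D)$ crowded pairs, and there are $O(TD)$ crowded pairs in total.

Let $G_n$ be the part of $K_{n1}+\lambda K_{n2}$ that comes from crowded pairs, and put $Z_n=(K_{n1}+\lambda K_{n2}-G_n)^\circ$. For $r\neq0$,
$$(K_{n1}+\lambda K_{n2})[r]=\sum_{i\in I_n}\epsilon_i\,a[t_i-r].$$
The pairs with $i\in I_n$ and difference $r$ either all share the same $i$, and then none is crowded, or are all crowded. This proves (a) and (b).

By (17), zeroing the entries at $0$ costs $O(\rho\varepsilon)\|v\|_1$ in (19). It remains to bound $\langle G_n,v_n\rangle$. With $m\ne n$, (16) gives
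$$B_m\langle G_n,v_n\rangle=\langle G_n*K_{mn},v_m\rangle-\langle G_n*K_{mm},v_n\rangle.$$
Entry $r$ of either convolution is a sum over crowded pairs $(i,j)$ and pairs $(i',j')$ with $t_i-t_j+t_{i'}-t_{j'}=r$. Here $i\ne i'$, because they lie in different channels. There are again four cases.

* The terms with four distinct spikes form a quartic sum.
* The terms with $j=j'$ number $O(D)$.
* Exactly one of $j=i'$ and $i=j'$ holds. There are at most $R_2$ choices for the two remaining spikes and $O(D)$ for the repeated one, hence $O(T\varepsilon)$ terms.
* Both equalities hold. Then $r=0$, and there are $O(TD)$ terms. By (17), they contribute $O(\rho T\varepsilon)\|v\|_1$.

Dividing by $B_m$ gives $|\langle G_n,v_n\rangle|\le C\rho^2\varepsilon\|v\|_1$, which proves (c). □

### 3.2 Proof of Corollary 1.3

(a) W.h.p., $\rho\le C\sqrt{\log L}$. Condition on the second largest modulus $y$ among the Gaussian amplitudes of $x_1$. The largest is then half-normal conditioned to exceed $y$, with density at most $y+1$. For $g\le1/2$, the probability of a gap below $g$ is therefore at most $2g\,\mathbb E\,y(y+1)\le Cg\log L$. Take $g=C\varepsilon\log^{3/2}L$ and apply Theorem 1.2 with $\lambda=0$.

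(b) Here $\rho\le2$. At least $T^2/4$ pairs lie in $I_2\times I_1$, so some pair $(i,j)$ among them is not crowded. For $t=t_i-t_j$ and $\lambda=\epsilon_i\epsilon_j$, the gap in (5) is at least $1/2$. That program returns a shift of $\pm x/2$.

Let $v$ be twice the selected vector. Its entries lie in $\{0,\pm1\}$, and $\|v\|_1\le B$. Lemma 3.1(c), applied to the program that produced it, gives $\langle Z,v\rangle\ge3B/2$. We have $|Z|\le2$ everywhere, and $|Z|\le1$ outside the supports of the $O(\log L)$ shifts with $|a[\ell]|=2$. So one shift $x'$, with support $\Omega'$, satisfies $\|v_{\Omega'}\|_1\gtrsim T/\log L$.

By (18), $\|(v-\kappa x')_{\Omega'}\|_1=O(D)$ for some $\kappa$. Rounding $\kappa$ to $\{0,\pm1\}$ at most doubles this error, and the rounded value is nonzero because $D\log L\le T\varepsilon$. Since $\|v\|_1\le B$, the mass of $v$ off $\Omega'$ is also $O(D)$. Thus $v-\kappa x'\in V$ is an integer vector of ℓ₁ norm $O(D)$. By (17), its entries are $O(\varepsilon)<1$, so it vanishes. □

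## 4. TIGHTNESS

*The number of inputs.* With one input and continuous amplitudes, any small change of the amplitudes can be absorbed into $h$. So $N=2$ is optimal.

*The density in Theorem 1.1.* Suppose that $T\ge C\sqrt L\log^2L$ and $T/L\ge C\nu^2$. The proof of (15) does not use (4). Its case $p=e_0$ shows that $\langle w_n,p*x_n\rangle=\int|\hat x_n|\,d\mu\ge1/2$ w.h.p. Also $\|p*x_n\|_1\le2\sqrt L$ w.h.p. A multiple of $p*x$ is therefore feasible at cost at most $4\sqrt L$. By (15), every feasible scaled shift costs at least a constant times $\sqrt T/(\nu+\log^2L/\sqrt T)$, which is larger. So the program fails with probability $1-O(NL^{-\beta})$. In this range of $T$ and for a fixed gap, (4) is sharp up to the factor $\log^3(eL/T)$.

*The density in Corollary 1.3(a).* The vector $\tilde x_1*x/\|x_1\|_2^2$ is feasible. W.h.p. it costs at most $C\sqrt L\max_k|\hat x[k]|\le C\sqrt{L\log L}$, while every feasible scaled shift costs at least $T/\rho$. So this program fails once $T\ge C\sqrt L\log L$.

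*The weight.* The statement in [1] allows the constraint $\hat d[0]=1$. For that constraint, the constant filter $d\equiv1/L$ costs $|\hat h[0]|\sum_n|\sum_tx_n[t]|$. Every feasible scaled shift costs $|\hat h[0]|\,\|x\|_1$, which is strictly more as soon as one input has spikes of both signs. No recovery theorem can therefore cover all weights that are not orthogonal to the solution.

## 5. CONCLUSION

Two sparse inputs suffice for blind deconvolution by linear programming. They allow constant density when the all-pass part of the filter has a dominant tap, and sparsity $\sqrt L/\mathrm{polylog}\,L$ for every invertible filter. The results assume noiseless data and at least polylogarithmically many spikes. They do not cover $T\gg\max\{\sqrt L,\nu^2L\}$, where the methods of [5–7] apply with polynomially many inputs.

## REFERENCES

[1] Cosse, A., "A note on the blind deconvolution of multiple sparse signals from unknown subspaces," *Proc. SPIE* (2017).

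[2] Gribonval, R., Chardon, G., and Daudet, L., "Blind calibration for compressed sensing by convex optimization," *ICASSP* (2012).

[3] Bilen, C., Puy, G., Gribonval, R., and Daudet, L., "Convex optimization approaches for blind sensor calibration using sparsity," *IEEE Trans. Signal Process.* 62 (2014).

[4] Wang, L. and Chi, Y., "Blind deconvolution from multiple sparse inputs," *IEEE Signal Process. Lett.* 23 (2016).

[5] Li, Y. and Bresler, Y., "Multichannel sparse blind deconvolution on the sphere," arXiv:1805.10437.

[6] Qu, Q., Li, X., and Zhu, Z., "A nonconvex approach for exact and efficient multichannel sparse blind deconvolution," arXiv:1908.10776.

[7] Shi, L. and Chi, Y., "Manifold gradient descent solves multi-channel sparse blind deconvolution provably and efficiently," arXiv:1911.11167.

[8] Wang, W., Guo, B., Yang, Z., Chen, S., and Shi, J., "Jointly sparse blind deconvolution via Riemannian optimization," arXiv:2608.04465.

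[9] Sun, Q. and Donoho, D., "Convex sparse blind deconvolution," arXiv:2106.07053.

[10] Mulleti, S., Lee, K., and Eldar, Y. C., "Identifiability conditions for compressive multichannel blind deconvolution," *IEEE Trans. Signal Process.* 68 (2020).

[11] Lin, Y., Chen, J., Kim, Y., and Lee, D. D., "Blind channel identification for speech dereverberation using ℓ₁-norm sparse learning," *NIPS* (2007).

[12] Xu, G., Liu, H., Tong, L., and Kailath, T., "A least-squares approach to blind channel identification," *IEEE Trans. Signal Process.* 43 (1995).

[13] Knapp, C. and Carter, G., "The generalized correlation method for estimation of time delay," *IEEE Trans. Acoust. Speech Signal Process.* 24 (1976).

[14] Spielman, D., Wang, H., and Wright, J., "Exact recovery of sparsely-used dictionaries," *COLT* (2012).

[15] Bourgain, J., "An improved estimate in the restricted isometry problem," *Geometric Aspects of Functional Analysis* (2014).

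[16] Haviv, I. and Regev, O., "The restricted isometry property of subsampled Fourier matrices," *SODA* (2016).

[17] Candès, E. and Plan, Y., "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inform. Theory* 57 (2011).

[18] Erdős, P. and Tetali, P., "Representations of integers as the sum of k terms," *Random Structures Algorithms* 1 (1990).

[19] Ledoux, M. and Talagrand, M., *Probability in Banach Spaces*, Springer (1991).

[20] Vershynin, R., *High-Dimensional Probability*, Cambridge University Press (2018).

[21] Chen, L., Goldstein, L., and Shao, Q.-M., *Normal Approximation by Stein's Method*, Springer (2011).

[22] O'Donnell, R., *Analysis of Boolean Functions*, Cambridge University Press (2014).
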